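# Limits of Triple Robustness for a Missing Exposure with a Continuous Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

When a binary exposure is missing at random, triple robust estimators are meant to work if any two of three groups of models are correct. We ask whether this is possible for a continuous outcome with a linear outcome model, an unspecified error law and a logistic propensity score (PS) model. In the uniform sense it is not. No estimator that is consistent when the missingness, imputation and PS models are all correct can be uniformly consistent when the PS and outcome models are correct. This holds even with independent errors and bounded missingness weights.

We then study the PS and outcome models on their own. We assume bounded covariates, a bound on the error variance, and a compact, sign-symmetric set of PS coefficients under which the PS varies along a continuous covariate direction. The limiting minimax risk is found exactly. It is zero if and only if the largest inverse PS weight always exceeds the bound on the missingness weights by at least one. When the excess is always greater than one, a two-step estimator attains the root-$n$ rate without a missingness or imputation model.

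## 1 Introduction

Estimating a causal effect with a partly missing exposure requires adjustment for both missingness and confounding. Four working models are commonly used: the missingness, imputation, propensity score (PS) and outcome models. Williamson et al. [1] require one of the first two and one of the last two to be correct. The same guarantee is given in the recent review [2]. For a binary outcome, Zhang et al. [3] obtain a triple robust (TR) estimator, which needs any two of the missingness, PS and outcome models.

Shi, Zhu and Dubin [4] combine these guarantees. They place the missingness and imputation models in one group, and require two of the three resulting groups to be correct. We call the case that this adds to [1] the *Bayes case*: only the PS and outcome models are correct, and the imputation probabilities are rebuilt from them by Bayes' rule. They work with a binary outcome and state that the theory extends to continuous and count outcomes.

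However, Bayes' rule needs the conditional law of the outcome, and a regression function determines this law only when the outcome is binary. Kennedy [5] conjectures that the results of [3] do not carry over to his nonparametric setting, but gives no lower bound. Two questions therefore arise for ordinary linear regression. Can one estimator cover the Bayes case together with the other cases? And if the analyst is told that the Bayes case holds, how well can the effect be estimated?

Theorem 1 answers the first question negatively for uniform consistency, and Proposition 1 does the same for counts. Under a design condition, Theorems 2 and 3 answer the second with an exact risk formula and an estimator. The answer compares the two sets of inverse weights that [4] seeks to control. Here extreme PS weights are useful: uniformly consistent estimation is possible only if they outgrow the missingness weights.

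Several ingredients have earlier sources. Randomizing an unrestricted nuisance function to defeat uniform consistency is due to Robins and Ritov [6]; see [7] for recent rate bounds of this kind. That argument alone does not settle our questions, because two correct parametric models remain and can be enough for root-$n$ estimation. Molinari [8] bounds effects with missing treatments without such models. Identification up to relabelling is familiar for mixtures of experts [9], and identifying sigmoids by their complex poles is an idea from neural network theory [10]. One of our least favourable error laws is an asymmetric version of the geometric noise that is optimal in differential privacy [11, 12].

Section 2 gives the notation and models. Section 3 treats the TR property, Section 4 treats the Bayes case alone, and Section 5 is a discussion. All proofs are in the supporting material.

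## 2 Notations and Models

### 2.1 Notations and Causal Framework

Let $X=(1,X_1,\dots,X_p)^T$ be the covariates, with a fixed law $P_X$. Let $A\in\{0,1\}$ be the exposure, $Y=AY^1+(1-A)Y^0$ the outcome, and $R=I\{A\text{ is missing}\}$. We observe $n$ independent copies of $O=(X,Y,R,(1-R)A)$. The target is $\tau=E(Y^1-Y^0)$. For a fixed $W>1$ we assume:

1. Ignorability: $(Y^1,Y^0)\perp A\mid X$.
2. Positivity: $0<P(A=1\mid X)<1$ and $1/W\le P(R=0\mid X,Y)<1$.
3. Missing at random (MAR): $R\perp A\mid (X,Y)$.

Thus $W$ bounds the inverse missingness weights. Every law of $(X,A,Y,R)$ below is understood to satisfy Assumption 1, by drawing the potential outcomes independently of $A$ given $X$.

### 2.2 Models

As in [4], the missingness and imputation models are logistic regressions of $R$ and of $A$ on $(X,Y)$. The PS and outcome models are

$$P(A=1\mid X)=e_\alpha(X)=\operatorname{expit}(X^T\alpha),\tag{1}$$

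$$Y=X^T\beta+\tau A+\varepsilon,\qquad E(\varepsilon\mid X,A)=0,\qquad E(\varepsilon^2\mid X)\le\sigma^2.\tag{2}$$

The parameter $\theta=(\beta,\tau,\alpha)$ ranges over $\Theta=[-T,T]^{p+2}\times\mathcal A$, where $\mathcal A$ is nonempty and compact. We take $\sigma>0$ and $T\ge\sigma\sqrt W$, so that $T$ does not affect the risk formulas.

There are two versions of the Bayes case:

- $\mathcal P_{\rm mean}$ contains all laws satisfying Assumptions 1–3, (1) and (2).
- $\mathcal P_{\rm ind}$ is the subset in which $\varepsilon$ is independent of $(X,A)$.

### 2.3 Identification from the Outcome Mean

Both classes imply

$$E(Y\mid X=x)=m_\theta(x):=x^T\beta+\tau e_\alpha(x).\tag{3}$$

Relabelling $A$ as $1-A$ replaces $(\tau,\alpha)$ by $(-\tau,-\alpha)$ and adds $\tau$ to the intercept of $\beta$. We call the result the *mirror* of $\theta$. It has the same function $m_\theta$.

Section 4 uses the following design condition.

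**Condition D.** The support $\mathcal X$ of $P_X$ is compact, and $\mathcal A=-\mathcal A$. For each $\alpha\in\mathcal A$ there are a vector $u$ with $u^T\alpha\ne0$ and a basis $x_0,\dots,x_p$ of $\mathbb R^{p+1}$ such that $\mathcal X$ contains a nondegenerate segment through each $x_j$ parallel to $u$.

For example, the segment requirement holds if age ranges over an interval in each stratum of sex and diabetes, and has a nonzero PS coefficient. Under Condition D, the function (3) determines $\tau$ up to sign (Lemma 2).

## 3 Failure of the TR Property

### 3.1 Continuous Outcome

Define

$$b_W=\sigma\,\frac{\sqrt W-1}{\sqrt{2\sqrt W}}.\tag{4}$$

Suppose an estimator has a probability limit $t(P)$ under each $P\in\mathcal P_{\rm ind}\cup\{Q\}$. Call it *stable at $Q$* if $t(P_N)\to t(Q)$ whenever the observations under $P_N\in\mathcal P_{\rm ind}$ and $Q$ can be coupled to differ only in $Y$, and by at most constants $\delta_N\to0$. Informally, its limit is insensitive to very fine rounding of the outcome.

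**Theorem 1.** *Let $P_X$ be arbitrary, $\alpha\in\mathcal A$ and $0<b<b_W$. There is a law $Q$ satisfying Assumptions 1–3 under which $\tau=0$, the exposure is missing completely at random, and the missingness, imputation and PS models are all correct. Moreover, every estimator with $\hat\tau_n\xrightarrow{p}0$ under $Q$ has the following properties.*

*(a) There are laws $P_n\in\mathcal P_{\rm ind}$ with $\tau(P_n)=b$ under which $\hat\tau_n\xrightarrow{p}0$.*

*(b) If the estimator is stable at $Q$, it is inconsistent at some fixed law in $\mathcal P_{\rm ind}$.*

Hence an estimator that is consistent whenever those three models are correct has asymptotic worst-case error at least $b_W$ in the Bayes case. The same holds for any larger outcome model, including separate linear models for the two exposure groups.

For small missing rates, this error has the same order as that of discarding the incomplete records. As $W\downarrow1$ we have $b_W\sim\sigma(W-1)/\sqrt8$. Under Condition D, complete-case least squares has asymptotic bias at most $C\sigma(W-1)$ on $\mathcal P_{\rm mean}$, where $C$ depends only on $P_X$ and $\mathcal A$ (see S.1.2).

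### 3.2 Count Outcome

Three outcome values already produce the obstruction.

**Proposition 1.** *Suppose $P_X$ has no atoms. Replace $\mathcal P_{\rm ind}$ by the laws with $Y\in\{0,1,2\}$ that satisfy Assumptions 1–3, (1) and $\log E(Y\mid X,A)=X^T\beta+\beta_AA$. For all sufficiently small $b>0$, there is a law $Q$ as in Theorem 1 for which conclusion (a) holds.*

Both proofs perturb the conditional law of $Y$ while preserving its mean. A binary outcome allows no such perturbation.

## 4 Estimation from the PS and Outcome Models Alone

### 4.1 Exact Minimax Risk

Define the largest odds of exposure and of non-exposure by

$$K_1(\alpha)=\max_{x\in\mathcal X}\exp(x^T\alpha),\qquad K_0(\alpha)=\max_{x\in\mathcal X}\exp(-x^T\alpha).$$

Put $K(\alpha)=\max\{K_0(\alpha),K_1(\alpha)\}$ and $K_*=\min_{\alpha\in\mathcal A}K(\alpha)$. The largest inverse PS weight under $\alpha$ is $1+K(\alpha)$. The minimax root mean squared error is

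$$\mathcal R_n(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}\{E_P(\hat\tau-\tau)^2\}^{1/2}.$$

**Theorem 2.** *Assume Condition D. If $K_*\ge W$, put $\rho_{\rm mean}=\rho_{\rm ind}=0$. Otherwise put*

$$\rho_{\rm mean}=\sigma\left(W+\frac1W-K_*-\frac1{K_*}\right)^{1/2},\tag{5}$$

$$\rho_{\rm ind}=\sigma\sup_{\alpha\in\mathcal A:\,K(\alpha)<W}\left[\frac{WK_0(\alpha)}{\{W-K_0(\alpha)\}^2}+\frac{WK_1(\alpha)}{\{W-K_1(\alpha)\}^2}\right]^{-1/2}.\tag{6}$$

*For each of the two classes, $\mathcal R_n\ge\rho$ for every $n$, and $\mathcal R_n\to\rho$. In particular, a uniformly consistent estimator exists if and only if $K_*\ge W$.*

To interpret the threshold, recall that $(X,Y)$ determines $|\tau|$, so the recorded exposures are needed only for its sign. Missingness can change the odds of exposure among complete cases by a factor of at most $W$. Where the true odds exceed $W$, the exposed therefore remain a majority of the complete cases, which separates $\alpha$ from $-\alpha$. Theorem 2 shows that below this threshold no other feature of the data gives uniform recovery of the sign.

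### 4.2 A Two-Step Estimator

Split the sample into halves $S_1$ and $S_2$, and proceed in two steps.

1. Ignoring the exposures, let $\tilde\theta=(\tilde\beta,\tilde\tau,\tilde\alpha)$ minimize $\sum_{i\in S_1}\{Y_i-m_\theta(X_i)\}^2$ over $\Theta$.
2. Let the complete cases vote on the labelling. With $k_n=\sqrt{\log n}$, set

$$\hat\tau=\tilde\tau\cdot\operatorname{sign}\sum_{i\in S_2}(1-R_i)(2A_i-1)\sinh(k_nX_i^T\tilde\alpha).\tag{7}$$

Given $\Theta$, this estimator uses neither $W$, $\sigma$ nor $P_X$.

**Theorem 3.** *Assume Condition D. There are constants $c,C>0$, not depending on $n\ge2$, such that*

$$\sup_{P\in\mathcal P_{\rm mean}}E_P(|\tilde\tau|-|\tau|)^2\le C/n.$$

*If $K_*>W$, then also $\sup_{P\in\mathcal P_{\rm mean}}E_P(\hat\tau-\tau)^2\le C/n$, and $c/n\le\mathcal R_n^2\le C/n$ for both classes.*

Table 1 evaluates formulas (4)–(6) for a PS ranging over $[0.2,0.8]$, with $\mathcal A=\{\alpha,-\alpha\}$, so that $K_*=4$. At $W=2$ the Bayes case alone permits root-$n$ estimation. Yet an estimator that is also consistent in the other cases has asymptotic worst-case error at least $0.246\sigma$ there.

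**Table 1.** Limiting errors in units of $\sigma$.

| $W$ | Lower bound $b_W$ | $\rho_{\rm ind}$ | $\rho_{\rm mean}$ |
|---|---|---|---|
| 2 | 0.246 | 0 | 0 |
| 4 | 0.500 | 0 | 0 |
| 5 | 0.585 | 0.158 | 0.975 |
| 10 | 0.860 | 0.671 | 2.419 |

## 5 Discussion

For a linear outcome model with an unspecified error law, the Bayes case cannot be added uniformly to the guarantees of [1]. Under Condition D it can be used by itself exactly when the PS weights are extreme enough. Its information about $|\tau|$ comes from the nonlinearity of the PS in (3), so estimator (7) relies heavily on the linearity of the outcome model.

Some limits of these results should be noted. The lower bounds do not exclude pointwise consistency of a fully nonparametric estimator. They also do not apply if the whole error law is modelled, for instance as Gaussian, since Bayes' rule is then available. The threshold depends on the symmetry of $\mathcal A$. If one PS coefficient is known to be positive and bounded away from zero, least squares under this restriction attains the root-$n$ rate for every $W$ (see S.4).

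We have not determined the rate at $K_*=W$, or how much smoothness of the error density would restore the TR property.

# Supporting Material

For $0<r<1$, let $G_r$ denote a geometric variable with $P(G_r=j)=(1-r)r^j$ for $j\ge0$. Its mean is $\mu_r=r/(1-r)$ and its variance is $V_r=\mu_r(1+\mu_r)=r/(1-r)^2$.

The difference $J=G_r-G_s$ of independent geometric variables has variance $V_r+V_s$. Its probabilities $f_j$ are proportional to $r^j$ for $j\ge0$ and to $s^{-j}$ for $j\le0$. Hence

$$f_{j-1}/f_j\in\{s,1/r\}.\tag{S1}$$

## S.1 Failure of the TR Property

### S.1.1 Hiding the Exposure in the Outcome

The next lemma turns a missingness mechanism that depends on $A$ into a MAR mechanism. It writes $A$ into a late digit of $Y$, using a key unknown to the analyst.

**Lemma 1.** *Let $(X,A,M,R)$ satisfy (1), with $M$ integer valued and $P(R=0\mid X,A,M)\in[1/W,1)$. Let $Y_0=y(X,M)$, where the values $y(x,m)$ for distinct possible $m$ are at least $d_0>0$ apart. Suppose $0<b\le T$ and*

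$$E(Y_0\mid X,A)=bA,\qquad E\{(Y_0-bA)^2\mid X\}\le\sigma_0^2<\sigma^2.$$

*Fix $0<\eta<d_0/2$ with $\sigma_0^2+\eta^2\le\sigma^2$. Let $\bar P$ be the law with $Y=Y_0+\eta U$, where $U$ is independent and uniform on $(-1,1)$. For every $N$ there are laws $P_\omega\in\mathcal P_{\rm mean}$, $\omega\in\{0,1\}^N$, with parameter $(0,b,\alpha)$, such that:*

*(i) the average over $\omega$ of the $n$-sample laws is within total variation distance $n^2/N$ of $\bar P^{\,n}$;*

*(ii) $P_\omega$ and $\bar P$ can be coupled to differ only in $Y$, and by at most $\eta/(2N)$;*

*(iii) if $Y_0=bM$ and $M-A$ is independent of $(X,A)$, then $P_\omega\in\mathcal P_{\rm ind}$.*

*Proof.* Independently of each other and of $(X,A,M,R)$, draw a fair sign $S$, an index $I$ uniform on $\{0,\dots,N-1\}$, and $V$ uniform on $[0,1)$. For a bit $H$, put

$$U=S\,\frac{2I+H+V}{2N},\qquad Y=Y_0+\eta U.$$

An independent fair bit $H$ gives $\bar P$. Define $P_\omega$ by taking $H=\omega_I+M-A \pmod 2$. This gives (ii).

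Under $P_\omega$, the variable $U$ is symmetric given $(X,A,M)$, and $|U|\le1$. So $\varepsilon=Y_0-bA+\eta U$ satisfies (2).

Since $2\eta<d_0$, the pair $(X,Y)$ determines $M$ and $U$. It then determines $2I+H=\lfloor2N|U|\rfloor$, and finally $A=\omega_I+M-H \pmod 2$. Thus MAR holds. Also, $U$ is independent of $R$ given $(X,A,M)$, so $P_\omega(R=0\mid X,Y)=P(R=0\mid X,A,M)$. This gives Assumption 2.

In case (iii), $\varepsilon$ is a function of $(M-A,S,I,V)$, which is independent of $(X,A)$.

For (i), draw $\omega$ uniformly. If the sampled indices $I_1,\dots,I_n$ are distinct, then $H_1,\dots,H_n$ are independent fair bits given the remaining variables $(X_i,A_i,M_i,R_i,S_i,I_i,V_i)_{i\le n}$, exactly as under $\bar P$. A repeated index has probability at most $n^2/N$. ∎

### S.1.2 Proof of Theorem 1

Take $r=s=W^{-1/2}$ and draw $J$ independently of $(X,A)$. Put $M=A+J$ and $Y_0=bM$. Then $EJ=0$, and $b^2\operatorname{Var}J=2b^2V_r<\sigma^2$ because $b<b_W$.

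The conditional law of $M$ is $q(m\mid x)=e_\alpha(x)f_{m-1}+\{1-e_\alpha(x)\}f_m$. Set

$$P(R=0\mid X=x,A=a,M=m)=r\,q(m\mid x)/f_{m-a}.$$

By (S1), the ratio $q(m\mid x)/f_{m-a}$ is a strict convex combination of $1$ and either $r$ or $1/r$. The displayed probability therefore lies in $(1/W,1)$, and Lemma 1 applies, including part (iii).

Under $\bar P$,

$$\bar P(R=0,A=a,M=m\mid x)=r\,P(A=a\mid x)\,q(m\mid x),$$

$$\bar P(R=1,M=m\mid x)=(1-r)\,q(m\mid x).$$

Define $Q$ by making $A$, $Y$ and $R$ independent given $X$. Give it the PS $e_\alpha$, the law of $(X,Y)$ under $\bar P$, and $Q(R=0\mid X)=r$. The last two displays show that $Q$ and $\bar P$ have the same observed law.

Under $Q$ we have $\tau=0$. The missingness model is correct with only an intercept. The imputation model is correct because $Q(A=1\mid X,Y)=e_\alpha(X)$.

For (a), choose $\delta_n\to0$ with $Q(|\hat\tau_n|>\delta_n)\to0$, and take $N=n^3$. By Lemma 1(i), some $\omega$ satisfies

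$$P_\omega(|\hat\tau_n|>\delta_n)\le Q(|\hat\tau_n|>\delta_n)+1/n.$$

Let $P_n$ be this law.

For (b), choose any $\omega$ for each $N$. Lemma 1(ii) and stability give $t(P_\omega)\to0$, while $\tau(P_\omega)=b$. Any sufficiently large $N$ gives the required fixed law. ∎

For the complete-case bound in Section 3.1, put $Z=(X^T,A)^T$. Since $E(Z\varepsilon)=0$, the asymptotic bias is $-[E\{(1-R)ZZ^T\}]^{-1}E(RZ\varepsilon)$. The matrix being inverted is at least $E(ZZ^T)/W$, and $E(ZZ^T)$ is uniformly positive definite under Condition D. Also $\|E(RZ\varepsilon)\|\le C\sigma(1-1/W)$. Multiplying these bounds gives the claim.

### S.1.3 Proof of Proposition 1

On $\{0,1,2\}$, define

$$g_0=\left(\tfrac13,\tfrac13,\tfrac13\right),\qquad g_1=\left(\tfrac13-\tfrac b2,\tfrac13,\tfrac13+\tfrac b2\right),\qquad z=\tfrac1{12}(1,-2,1).$$

With $r=W^{-1/2}$ and coordinatewise operations, put

$$q=e_\alpha g_1+(1-e_\alpha)g_0,\qquad \bar\pi=\frac{2rq}{g_0+g_1},\qquad d=\frac{rq-g_1\bar\pi}{z}.$$

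Split the covariate space into $N$ cells of equal probability, and let $\omega(x)=\pm1$ be constant on each cell. Under $P_\omega$, let $Y$ given $(x,a)$ have probabilities $g_a+\omega(x)(2a-1)z$. Let the exposure be observed with probability $\bar\pi+\omega(x)d$, which depends only on $(x,y)$.

As $b\to0$, we have $\bar\pi\to r$ and $d\to0$ uniformly. So for small $b$ these are valid laws satisfying Assumptions 1–3. The conditional mean of $Y$ is $1+ab$, so the log-linear model holds and $\tau=b$.

Averaging over a fair sign $\omega(x)$ gives

$$P(Y=\cdot\,,R=0\mid x,a)=g_a\bar\pi+(2a-1)zd=rq\qquad(a=0,1),$$

and $P(Y=\cdot\,,R=1\mid x)=(1-r)q$. This is the observed law of a $Q$ defined as in S.1.2. With independent signs for the cells, the $n$-sample mixture agrees with that of $Q$ unless two covariate vectors share a cell. This has probability at most $n^2/N$. The argument for Theorem 1(a) now applies. ∎

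## S.2 Identification from the Outcome Mean

Condition D is assumed from here on. Write $\|\cdot\|_2$ for the $L^2(P_X)$ norm. Let $B\subset\mathbb R^p$ be an open ball containing the support of $(X_1,\dots,X_p)$. Define

$$D(\theta,\theta')=\min_{\zeta=\pm1}\{|\zeta\tau'-\tau|+|\tau|\,\|\zeta\alpha'-\alpha\|\}.$$

**Lemma 2.** *Let $\theta,\theta'\in\mathbb R^{p+2}\times\mathcal A$.*

*(a) If $\|m_{\theta'}-m_\theta\|_2=0$, then $\tau=\tau'=0$ or $(\tau',\alpha')=\pm(\tau,\alpha)$.*

*(b) There is a constant $C$, depending only on $P_X$, $\mathcal A$ and $B$, such that*

$$D(\theta,\theta')+\|m_{\theta'}-m_\theta\|_{C^p(B)}\le C\|m_{\theta'}-m_\theta\|_2.$$

*Proof.* (a) By symmetry, suppose $\tau\ne0$, and take $u$ and $x_j$ from Condition D for $\alpha$. By continuity, the two functions agree on $\mathcal X$. They therefore agree on each line $x_j+zu$ as meromorphic functions of $z\in\mathbb C$.

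On this line, $m_\theta$ has simple poles exactly at

$$z=\frac{-x_j^T\alpha+(2k+1)\pi i}{u^T\alpha},\qquad k\in\mathbb Z,$$

each with residue $\tau/(u^T\alpha)$. The function $m_{\theta'}$ must have the same poles and residues. The imaginary parts give $u^T\alpha'=\zeta u^T\alpha$ for one sign $\zeta$. The real parts give $x_j^T\alpha'=\zeta x_j^T\alpha$ for all $j$, so $\alpha'=\zeta\alpha$. The residues give $\tau'=\zeta\tau$.

(b) We first show that, for $\alpha\in\mathcal A$,

$$x^Td+t\,e_\alpha(x)+(x^Th)\operatorname{expit}'(x^T\alpha)=0\text{ on }\mathcal X\quad\Longrightarrow\quad(d,t,h)=0.\tag{S2}$$

On the lines above, $\operatorname{expit}'$ has double poles. The affine function $z\mapsto(x_j+zu)^Th$ must vanish at all of them, and hence identically. Thus $h=0$. The simple poles then give $t=0$, and finally $d=0$.

Replace $\theta'$ by its mirror if necessary, so that $\zeta=1$ attains the minimum in $D$. Put

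$$d=\beta'-\beta,\qquad t=\tau'-\tau,\qquad h=\tau(\alpha'-\alpha),\qquad \Delta=\|d\|+|t|+\|h\|.$$

Then

$$(m_{\theta'}-m_\theta)(x)=x^Td+t\,e_{\alpha'}(x)+x^Th\int_0^1\operatorname{expit}'\{x^T\alpha+v\,x^T(\alpha'-\alpha)\}\,dv.$$

Both $D$ and the $C^p$ norm are therefore at most a constant times $\Delta$. It remains to show that $\Delta\le C\|m_{\theta'}-m_\theta\|_2$.

Suppose not. Rescaling $(\beta,\tau,\beta',\tau')$ gives a sequence with $\Delta=1$ and $\|m_{\theta'}-m_\theta\|_2\to0$. Pass to a subsequence on which $(d,t,h,\alpha,\alpha')$ converges. If $\alpha$ and $\alpha'$ have the same limit, (S2) contradicts $\Delta=1$.

Otherwise $\tau$ and $\tau'$ are bounded, and we may assume that they converge. Part (a) leaves two possibilities for the limit.

- Both effects vanish. Then $(d,t,h)\to0$, contradicting $\Delta=1$.
- We have $(\tau',\alpha')=-(\tau,\alpha)$ with $\tau\ne0$. Then $\zeta=-1$ eventually gives a strictly smaller value in $D$, contradicting the choice of labelling. ∎

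## S.3 Proof of Theorem 2

### S.3.1 Lower Bounds

Fix $\alpha$ with $K(\alpha)<W$, and choose $W'\in(K(\alpha),W)$. For each class we construct $(X,A,M,Y_0)$ as in Lemma 1 such that $p_a=P(A=a,M=m\mid X=x)$ satisfies

$$1/W'\le p_1/p_0\le W'.\tag{S3}$$

*Independent errors.* Take $r=K_1(\alpha)/W'$ and $s=K_0(\alpha)/W'$. Let $M=A+J$, with $J$ independent of $(X,A)$. Then $p_1/p_0=\exp(x^T\alpha)f_{m-1}/f_m$, so (S1) gives (S3).

Here $J$ need not have mean zero, so we take $Y_0=b(M-EJ)$. The proof of Lemma 1(iii) is unchanged, since the error is still a function of $(M-A,S,I,V)$. Every $b>0$ with

$$b^2(V_r+V_s)<\sigma^2\tag{S4}$$

is allowed.

*Mean-zero errors.* Write $e=e_\alpha(x)$, $v=e(1-e)$, $\ell=1/(1+W')$ and $v'=\ell(1-\ell)$. Given $x$, let $M$ be Bernoulli with mean $q=(e-\ell)/(1-2\ell)\in(0,1)$. Let $A=M$ with probability $1-\ell$, and $A=1-M$ otherwise. Then (1) and (S3) hold, and $(1-2\ell)^2q(1-q)=v-v'$. Put

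$$Y_0=be+\frac{b(1-2\ell)v}{v-v'}(M-q).$$

Its two values are at least $b(1-2\ell)$ apart. We have $E(Y_0\mid x)=be$ and $\operatorname{Cov}(A,Y_0\mid x)=bv$. Since $A$ is binary, $E(Y_0\mid x,A)=bA$. The residual variance is

$$\frac{b^2v^2}{v-v'}-b^2v=\frac{b^2}{1/v'-1/v}.$$

Now $1/v'=2+W'+1/W'$ and $1/v\le2+K(\alpha)+1/K(\alpha)$. So every $b>0$ with

$$b^2<\sigma^2\{W'+1/W'-K(\alpha)-1/K(\alpha)\}\tag{S5}$$

is allowed. Both (S4) and (S5) imply $b^2<\sigma^2W\le T^2$.

*Symmetric observations.* In either construction, set

$$P(R=0\mid x,a,m)=\frac{W'}W\,\frac{\min(p_0,p_1)}{p_a}.$$

By (S3), this lies in $[1/W,1)$. Complete cases with $A=0$ and with $A=1$ have the same mass at each $(x,m)$. Hence relabelling $A$ leaves the observed law of $\bar P$ unchanged.

The laws $P_\omega$ have effect $b$. Their relabellings belong to the same class and have effect $-b$. By Lemma 1(i), the two mixtures of observed samples are within total variation distance $2n^2/N$. Integrating $(\hat\tau-b)^2+(\hat\tau+b)^2\ge2b^2$ against the minimum of their densities gives

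$$\mathcal R_n^2\ge b^2(1-2n^2/N).$$

Let $N\to\infty$. Taking suprema over $b$, $W'$ and $\alpha$ in (S4) and (S5) gives $\mathcal R_n\ge\rho$.

### S.3.2 A Variance Inequality

The next lemma is an asymmetric form of the optimality of geometric noise [11, 12]. We give a direct proof.

**Lemma 3.** *Let $r,s>0$, and let $Z$ have finite variance. Suppose that, for all Borel sets $E$,*

$$rP(Z+1\in E)\le P(Z\in E),\qquad sP(Z\in E)\le P(Z+1\in E).$$

*Then $r,s<1$ and $\operatorname{Var}Z\ge V_r+V_s$.*

*Proof.* Conditioning on the fractional part of $Z$ preserves both inequalities, and the average conditional variance is at most $\operatorname{Var}Z$. So we may assume that $Z$ is integer valued, with probabilities satisfying $f_j\ge rf_{j-1}$ and $f_{j-1}\ge sf_j$.

Summing away from any $j$ with $f_j>0$ shows that $r,s<1$ and $f_j\le1/L$, where $L=1+\mu_r+\mu_s$. The tail probabilities thus move in steps of at most $1/L$. Hence there is an integer $k$ with

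$$\nu:=P(Z\ge k)\in[\mu_r/L,\,(1+\mu_r)/L].$$

Let $g$ be the conditional law given $Z\ge k$, with $g_{k-1}=0$. The numbers $(g_j-rg_{j-1})/(1-r)$, $j\ge k$, form a probability distribution. Its convolution with the law of $G_r$ is $g$. So $g$ has mean at least $k+\mu_r$ and variance at least $V_r$.

Likewise, given $Z<k$, the mean is at most $k-1-\mu_s$ and the variance is at least $V_s$. Therefore

$$\operatorname{Var}Z\ge\nu V_r+(1-\nu)V_s+\nu(1-\nu)L^2.$$

The right side is concave in $\nu$, and equals $V_r+V_s$ at both ends of the interval above. ∎

### S.3.3 Ambiguity without MAR

Enlarge each class to a class $\mathcal N$ by replacing Assumptions 2–3 with

$$P(R=0\mid X,A,Y)\ge1/W.$$

**Lemma 4.** *If $P,P'\in\mathcal N$ have the same observed law, then $|\tau-\tau'|\le2\rho$.*

*Proof.* Suppose $\tau\ne\tau'$. By Lemma 2(a), $\theta'$ is the mirror of $\theta$ and $\tau\ne0$. It suffices to show that $|\tau|\le\rho$.

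Let $\lambda=P(A=1\mid X,Y)$ and $\lambda'=P'(A=1\mid X,Y)$. Both lie in $[g,Wg]$, where $g=P(A=1,R=0\mid X,Y)$ is common to the two laws. The same reasoning applies to $A=0$. Thus

$$\lambda\le W\lambda',\qquad1-\lambda'\le W(1-\lambda),\tag{S6}$$

and these also hold with $\lambda$ and $\lambda'$ exchanged.

*Mean-zero errors.* Adding the two inequalities in (S6), and using symmetry, gives $|\lambda-\lambda'|\le(W-1)/(W+1)$.

Condition on $X=x$. Write $e=e_\alpha(x)$, $v=e(1-e)$ and $v_W=W/(W+1)^2$. Then $\lambda-\lambda'$ has mean $2e-1$, so

$$\operatorname{Var}(\lambda-\lambda'\mid x)\le\Big(\frac{W-1}{W+1}\Big)^2-(2e-1)^2=4(v-v_W).$$

Also $\operatorname{Cov}(\lambda-\lambda',Y\mid x)=\tau v-\tau'v=2\tau v$ and $\operatorname{Var}(Y\mid x)\le\sigma^2+\tau^2v$. The Cauchy–Schwarz inequality gives

$$\tau^2v^2\le(v-v_W)(\sigma^2+\tau^2v).$$

This rearranges to

$$\tau^2\le\sigma^2(1/v_W-1/v)=\sigma^2\{W+1/W-2\cosh(x^T\alpha)\}.$$

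The bound holds for almost every $x$, and so on all of $\mathcal X$ by continuity. Maximizing $|x^T\alpha|$ gives $|\tau|\le\rho_{\rm mean}$.

*Independent errors.* Given $x$, the variable $Y-x^T\beta$ equals $\tau A+\varepsilon$ under $P$ and $\tau(1-A)+\varepsilon'$ under $P'$. The two Bernoulli terms have the same law, and its characteristic function has only isolated zeros. Hence $\varepsilon$ and $\varepsilon'$ have the same law. It follows that $\lambda'=1-\lambda$.

By (S6), $\lambda\le W(1-\lambda)$ and $1-\lambda\le W\lambda$. Integrating over $\{(Y-x^T\beta)/\tau\in E\}$, with $Z=\varepsilon/\tau$, gives

$$e_\alpha(x)P(Z+1\in E)\le W\{1-e_\alpha(x)\}P(Z\in E),$$

$$\{1-e_\alpha(x)\}P(Z\in E)\le We_\alpha(x)P(Z+1\in E).$$

By continuity, these hold on all of $\mathcal X$. Apply Lemma 3 with $r=K_1(\alpha)/W$ and $s=K_0(\alpha)/W$. It gives $K(\alpha)<W$ and $\tau^2(V_r+V_s)\le\sigma^2$. Hence $|\tau|\le\rho_{\rm ind}$. ∎

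### S.3.4 Upper Bounds

Represent an element of $\mathcal N$ by $\theta$ and the law of $(X,A,\varepsilon,R)$, with the weak topology. These laws are tight, and $\varepsilon$ is uniformly integrable. Apart from the fixed law of $X$, the defining conditions are

$$E[\{A-e_\alpha(X)\}h(X)]=0,\qquad E\{\varepsilon h(X,A)\}=0,$$

$$E\{(\varepsilon^2-\sigma^2)h(X)\}\le0,\qquad E\{(1-R-1/W)h(X,A,\varepsilon)\}\ge0,$$

for all bounded continuous $h\ge0$. They pass to limits, the second by uniform integrability and the third by Fatou's lemma. Independence also passes to weak limits. Thus $\mathcal N$ is compact, and the observed law $P_O$ is a continuous function on it.

Let $d_{BL}$ be the bounded Lipschitz distance, and define

$$\Omega(\delta)=\sup\{|\tau-\tau'|:P,P'\in\mathcal N,\ d_{BL}(P_O,P'_O)\le\delta\}.$$

Compactness and Lemma 4 give $\lim_{\delta\downarrow0}\Omega(\delta)\le2\rho$.

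Let $\mathbb P_n$ be the empirical observed law. Then $d_{BL}(\mathbb P_n,P_O)\to0$ in probability, uniformly over $\mathcal N$. To see this, restrict to a compact set by tightness, cover the Lipschitz ball there by finitely many functions, and apply Chebyshev's inequality.

For fixed $\delta>0$, estimate $\tau$ by the midpoint of the smallest interval containing

$$\{\tau':P'\in\mathcal N,\ d_{BL}(\mathbb P_n,P'_O)\le\delta\},$$

or by zero if this set is empty. The error is at most $\Omega(2\delta)/2$ when $d_{BL}(\mathbb P_n,P_O)\le\delta$, and is always at most $2T$. Therefore $\limsup_n\mathcal R_n\le\Omega(2\delta)/2$. Letting $\delta\downarrow0$ completes the proof. ∎

## S.4 Proof of Theorem 3

All constants below are uniform over $\mathcal P_{\rm mean}$.

### S.4.1 The Least Squares Step

Let $\xi=Y-m_\theta(X)$. Then $E(\xi\mid X)=0$ and $E(\xi^2\mid X)\le\sigma^2+T^2/4$.

Let $\mathcal H$ contain all normalized differences $(m_{\theta'}-m_\theta)/\|m_{\theta'}-m_\theta\|_2$ with nonzero denominator. By Lemma 2(b), the functions $h$ and $h^2$, for $h\in\mathcal H$, lie in a fixed ball of the Sobolev space $H^p(B)$. Since $p>p/2$, point evaluations are uniformly bounded linear functionals on this Hilbert space.

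With $\mathbb P_1$ denoting the average over $S_1$, put

$$Z_1=\sup_{h\in\mathcal H}|\mathbb P_1(\xi h)|,\qquad Z_2=\sup_{h\in\mathcal H}|\mathbb P_1h^2-1|.$$

Each is at most a constant times the norm of an average of independent, centred, Hilbert-valued variables with bounded second moments. Hence $EZ_1^2+EZ_2^2\le C/n$.

Let $\delta=\|m_{\tilde\theta}-m_\theta\|_2$, which is bounded because $\Theta$ is compact. Comparing the sums of squares at $\tilde\theta$ and $\theta$ gives $\delta^2(1-Z_2)\le2\delta Z_1$. Thus $\delta\le2Z_1+CZ_2$, and Lemma 2(b) yields

$$E\,D(\theta,\tilde\theta)^2\le C/n.\tag{S7}$$

Since $\big||\tilde\tau|-|\tau|\big|\le D$, the first assertion follows.

The same argument applies when the search is restricted to a compact subset of $\mathcal A$ that contains the true $\alpha$. If this subset is disjoint from its negative, then $\|\tilde\alpha+\alpha\|$ is bounded below, so $|\tilde\tau-\tau|\le CD$. This proves the remark in Section 5.

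### S.4.2 The Voting Step

Suppose $K_*>W$. Put $w=\log W$ and $\kappa=(\log K_*-w)/5>0$. Estimator (7) is unchanged when $\tilde\theta$ is replaced by its mirror. So we may assume that $D=|\tilde\tau-\tau|+|\tau|\|\tilde\alpha-\alpha\|$.

Let $\bar V$ be the average of the summands in (7). Then

$$|\hat\tau-\tau|\le D+2|\tau|\,I\{\bar V\le0\}.\tag{S8}$$

Let $\mathcal E$ be the event that $\max_{x\in\mathcal X}|x^T(\tilde\alpha-\alpha)|\le\kappa$. Outside $\mathcal E$ we have $|\tau|\le CD$, so (S7) controls the error there.

Now work on $\mathcal E$, conditionally on $S_1$. Put $z(x)=E\{(1-R)(2A-1)\mid X=x\}$. Assumptions 2–3 give

$$\operatorname{sign}(x^T\alpha)\,z(x)\ge\frac{\exp(|x^T\alpha|-w)-1}{1+\exp|x^T\alpha|}.$$

We bound the integrand $z(x)\sinh(k_nx^T\tilde\alpha)$ as follows.

- Where $|x^T\tilde\alpha|\le w+\kappa$, it is at least $-\sinh\{k_n(w+\kappa)\}$.
- Elsewhere it is nonnegative, because $|x^T\alpha|>w$ and the two indices have the same sign.
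- Where $|x^T\alpha|>w+4\kappa$, it is at least $c\sinh\{k_n(w+3\kappa)\}$.

The last region has probability bounded below uniformly in $\alpha$. Indeed, $E(|X^T\alpha|-w-4\kappa)_+$ is continuous and positive on $\mathcal A$, and its integrand is bounded. Thus, for all large $n$,

$$E(\bar V\mid S_1)\ge c'\sinh\{k_n(w+3\kappa)\}-\sinh\{k_n(w+\kappa)\}\ge1.$$

Each summand has absolute value at most $\exp(Ck_n)$. Hoeffding's inequality gives

$$P(\bar V\le0\mid S_1)\le\exp\{-\tfrac12|S_2|\exp(-2Ck_n)\}\le C'/n.$$

Together with (S7) and (S8), this proves $E(\hat\tau-\tau)^2\le C/n$. Small $n$ are covered by enlarging $C$.

Finally, take $N(0,\sigma^2)$ errors, $\beta=0$ and a constant observation probability $W^{-1/2}$. Compare $\tau=0$ with $\tau=\sigma/\sqrt n$. The Kullback–Leibler divergence between the samples is at most $1/2$, so their total variation distance is at most $1/2$. The two-point argument of S.3.1 gives $\mathcal R_n^2\ge\sigma^2/(8n)$ for both classes. ∎
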